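\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{informal}{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Lfin}{\mathcal{L}^{<\infty}}
\newcommand{\Lsym}{\mathcal{L}_{\mathrm{sym}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SG}{\mathrm{SG}}
\DeclareMathOperator{\pld}{PLD}
\DeclareMathOperator{\supp}{supp}

\title{Free Natural Filters for Standard Mechanisms:\\ R\'enyi Rigidity for Budgets that Admit a Gaussian,\\ and Complex Orders under a Pure DP Cap}
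\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural privacy filter answers queries as long as their exact non-adaptive composition satisfies a target privacy definition. It is free if the fully adaptive interaction then satisfies the same definition. Natural filters are known to fail for some budgets. We determine the form that a natural filter must take when it does not fail.

Our main theorem covers every closed, convex privacy definition that is preserved by post-processing and admits some Gaussian mechanism. It covers every query family satisfying three regularity conditions, which hold for randomized response and for the Laplace, Gaussian and subsampled Gaussian mechanisms with adjustable noise. If the natural filter is free for such a definition and family, with no bound on the number of rounds, then it accepts exactly the same query sequences as a R\'enyi filter in which two limiting orders are allowed. We deduce that for randomized response or Laplace queries, the natural filter fails for \emph{every} nontrivial Gaussian DP budget and \emph{every} $(\eps,\delta)$ budget with $0<\delta<1$. For DP-SGD, the only free natural filters with an $f$-DP budget admitting a Gaussian are the rules $\sum_i\sigma_i^{-2}\le V$, which ignore the sampling rates.

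The Gaussian hypothesis cannot be dropped. Under a pure DP cap, symmetric queries have further free filters, which come from R\'enyi divergences of complex order $\frac12+\mathrm{i}\omega$. When all symmetric queries are allowed, we prove that the pure DP filter, the R\'enyi filters and these new filters generate all free natural filters by intersection.
\end{abstract}

\section{Introduction}

Many systems that provide differential privacy (DP) \cite{DMNS06} stay online for a long time. Their users decide what to ask, and how accurately, after seeing earlier answers. Such a system needs a \emph{privacy filter} \cite{RRUV16}: a rule that inspects the privacy cost of each new query and refuses it if the overall guarantee would be endangered.

When the costs are fixed in advance, there is no need to lose anything in the accounting. The privacy loss distribution (PLD) of a mechanism, or equivalently its tradeoff curve \cite{DRS22}, composes exactly and can be computed numerically \cite{KJH20,GLW21}. One would like to run the same computation online and accept a query whenever the composition so far meets the target guarantee. This rule is the \emph{natural filter}. It is called \emph{free} if the adaptive interaction really has the target guarantee. No valid filter that looks only at the costs of the queries can accept more.

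The natural filter is free for pure DP \cite{RRUV16} and for R\'enyi DP \cite{FZ21,Lec21}, and hence for zCDP. It is also free for Gaussian DP (GDP) when all queries are Gaussian \cite{ST22,KTH23}. For approximate DP, Whitehouse et al.\ \cite{WRRW23} give valid filters that match advanced composition, though not exact composition.

Regehr et al.\ \cite{RHL26} and, independently, Tran et al.\ \cite{TKRH26} discovered that natural filters are not free in general. Regehr et al.\ prove that a non-degenerate query family has a free natural filter for \emph{all} PLD budgets exactly when its compositions are totally ordered. They also express the cost of the filter for a given budget by a Bellman equation, and they exhibit particular $(\eps,\delta)$ and GDP budgets that fail. Tran et al.\ construct a budget that fails for subsampled Gaussian queries.

These results say that some budget fails. A curator, however, has one library of mechanisms and needs only one guarantee, which need not be a PLD budget at all. For the mechanisms of DP-SGD, say, there might still be a well-chosen tradeoff curve, or a new privacy definition, whose natural filter is free and differs from every known filter. We show that, under mild conditions, there is none.

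\begin{itemize}
\item In \S\ref{sec:rigidity} we prove our main theorem. Take any query family that is \emph{standard} in the sense of \S\ref{sec:standard}, and any closed, convex privacy definition that is preserved by post-processing and admits a Gaussian mechanism. If the natural filter is free, then it is a R\'enyi filter, where the two limiting orders $\pm\infty$ are allowed.
\item In \S\ref{sec:pld} we specialize to PLD ($f$-DP) budgets that admit a Gaussian. Unless all sufficiently weak queries of the standard family are Gaussian, a free natural filter checks only the Gaussian decay rates of the two tails of the privacy loss.
\item In \S\ref{sec:implications} we draw the consequences. Every $(\eps,\delta)$ budget with $0<\delta<1$ fails for randomized response, for Laplace queries and for DP-SGD. Every nontrivial GDP budget fails for the first two. For DP-SGD we list all free natural filters whose PLD budget admits a Gaussian.
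\item In \S\ref{sec:symmetric} we show that the Gaussian hypothesis is needed. We construct free natural filters for symmetric queries under a pure DP cap that are not R\'enyi filters. We then classify the free natural filters for the family of all symmetric queries, with no Gaussian hypothesis.
\end{itemize}

Throughout, the number of rounds is not bounded in advance, and a filter sees the PLDs of the queries but not their outputs. Filters that use outputs are studied in \cite{TVC26}.

Our axioms for a privacy definition are those of Kifer and Lin \cite{KL12}, together with closure under limits. Mu et al.\ \cite{MPST21} and Farooq et al.\ \cite{FFHT24} show that R\'enyi divergences govern Blackwell comparisons in large samples and in the presence of a catalyst. Our main proof is close in spirit. The difference is that a catalyst is typically a very informative mechanism, which an analyst cannot afford. We show that one adaptive decision lets an arbitrarily weak mechanism take its place. The underlying positivity lemma is a continuous relative of P\'olya's theorem \cite{Pol28} and of its version for several polynomials \cite{EMT03}. Complex orders were used for accounting with fixed costs by Zhu et al.\ \cite{ZDW22}. The functional equation in \S\ref{sec:symmetric} is analogous to the way time consistency singles out entropic risk measures \cite{KS09}.

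\section{Overview of Results and Techniques}

\subsection{Background}

As in \cite{RHL26}, we fix two datasets and describe a mechanism by the PLD $L$ of its two output distributions $P$ and $Q$. Non-adaptive composition is convolution, written $\oplus$. A privacy definition, with its parameters fixed, is a set $\cC$ of PLDs. The natural filter accepts $L_1,\dots,L_k$ when $L_1\oplus\dots\oplus L_k\in\cC$.

We record the R\'enyi divergences in both directions in a single curve
\[
c_\alpha(L)=\frac{2}{\alpha(\alpha-1)}\log\int dP^{\alpha}\,dQ^{1-\alpha},\qquad \alpha\in\R .
\]
The curve is additive under composition, and it is constantly $\mu^2$ for the $\mu$-GDP Gaussian mechanism. Its limits $c_{\pm\infty}$ measure the Gaussian decay rates of the tails of the privacy loss. A \emph{R\'enyi filter} accepts as long as $\sum_i c_\alpha(L_i)\le\rho(\alpha)$ for all $\alpha\in[-\infty,\infty]$, where $\rho$ is a fixed curve with values in $[0,\infty]$.

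\subsection{Rigidity of Free Natural Filters}

\begin{informal}[Informal, see Theorem~\ref{thm:main}]
Consider a standard query family and a privacy definition that admits a Gaussian. If the natural filter is free, then it is a R\'enyi filter.
\end{informal}

Roughly, a family is standard if the tails of its privacy losses are bounded or Gaussian, its queries can be turned down continuously, and it can produce a \emph{probe}. A probe is a very weak composition whose privacy loss nonetheless has a wide and fine support.

The proof is an attack. Let $Y$ be a composition that, at each order $\alpha$, is cheaper than some accepted composition, which may depend on $\alpha$. We must show that $Y$ is accepted. Suppose that a turned-down copy of $Y$ is already known to be accepted after a probe. The analyst runs the probe and converts the observed privacy loss into a R\'enyi order. Usually it goes on with the turned-down copy. With small probability it switches to an accepted composition that beats $Y$ at the observed order.

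We show that the switching probabilities can be chosen so that the whole hockey-stick curve rises. Since the filter is free, a slightly stronger copy of $Y$ is accepted too. The gain does not shrink as the copy gets stronger, so finitely many repetitions of this reasoning reach $Y$.

\subsection{Which Tradeoff Curves Can Serve as Budgets?}

\begin{informal}[Informal, see Theorem~\ref{thm:pld}]
Consider a standard family with arbitrarily weak non-Gaussian queries and a PLD budget that admits a Gaussian. If the natural filter is free, then it checks only the orders $\pm\infty$.
\end{informal}

If the filter checks anything else, then some accepted composition touches the budget at a finite point of the hockey-stick curve. Switching after a probe shows that such compositions must, in the limit, dominate every accepted composition. This forces all weak queries to have proportional R\'enyi curves, and Hadamard's factorization theorem then shows that they are Gaussian.

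\subsection{Complex Orders Give New Free Filters}

A pure DP cap makes wide probes unaffordable, and the conclusion changes. For a symmetric query, $\int dP^\alpha dQ^{1-\alpha}$ is real on the line $\alpha=\frac12+\mathrm{i}\omega$, where it equals $\E[e^{-Z/2}\cos(\omega Z)]$ for the privacy loss $Z$. If the total loss never leaves $[-\eps,\eps]$ and $\omega\le\pi/(2\eps)$, then the cosine stays nonnegative and the martingale proof of the R\'enyi filter goes through. We call the result a \emph{cosine filter}.

\begin{informal}[Informal, see Theorems~\ref{thm:cosine} and~\ref{thm:symmetric}]
For the family of all symmetric queries, the free natural filters are exactly the intersections of pure DP filters, R\'enyi filters of finite orders and cosine filters. The cosine filters cannot be omitted.
\end{informal}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Queries} & \textbf{Guarantee} & \textbf{Free natural filters}\\
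\midrule
Any standard family & Any that admits a Gaussian & Only R\'enyi filters\\
Laplace, randomized response & $\mu$-GDP, $0<\mu<\infty$ & None\\
The same, or subsampled Gaussian & $(\eps,\delta)$-DP, $0<\delta<1$ & None\\
Subsampled Gaussian & $f$-DP that admits a Gaussian & Exactly $\sum_i\sigma_i^{-2}\le V$\\
All symmetric queries & Any & Pure, R\'enyi and cosine\\
\bottomrule
\end{tabular}
\caption{Summary of results. Guarantees are privacy definitions as in Definition~\ref{def:definition}.}
\end{table}

\section{Preliminaries}

The PLD $L=\pld(P\|Q)$ is the law of $Z=\log(dP/dQ)\in(-\infty,\infty]$ under $P$. Its reverse is $\bar L=\pld(Q\|P)$. We call $L$ symmetric if $L=\bar L$, and write $\Lsym$ for the set of symmetric PLDs. We write $L\preceq L'$ if the pair behind $L$ is a post-processing of the pair behind $L'$. The least and greatest PLDs are $\Id$ and $\infty$. A mixture of PLDs is the PLD of a mechanism chosen by a public coin. Limits of PLDs are weak limits on $[-\infty,\infty]$.

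We use $G_\mu=\pld(N(\mu,1)\|N(0,1))$. We write $R_{\eps,\delta}$ for the greatest $(\eps,\delta)$-DP PLD and $R_\eps=R_{\eps,0}$ for randomized response, with $G_\infty=R_\infty=\infty$. The pure DP parameters in the two directions are $\eps_+(L)=D_\infty(P\|Q)$ and $\eps_-(L)=D_\infty(Q\|P)$.

It is convenient to work with the hockey-stick curve on a logarithmic scale, after subtracting the curve of $\Id$:
\[
u_L(z):=\E_{Z\sim L}\big[(1-e^{z-Z})_+\big]-(1-e^z)_+,\qquad z\in\R .
\]
The following are standard properties of hockey-stick curves, rewritten for $u_L$; see \cite{Bla53,DRS22,ZDW22,RHL26}.

\begin{proposition}\label{prop:basic}
\begin{enumerate}[(i)]
\item The function $u_L$ takes values in $[0,1]$, is $1$-Lipschitz, is affine in $L$, and determines $L$. It satisfies $u_L(-z)=e^{-z}u_{\bar L}(z)$.
\item $L\preceq L'$ if and only if $u_L\le u_{L'}$.
\item The set of PLDs is compact, and $L_n\to L$ if and only if $u_{L_n}\to u_L$ locally uniformly. The operation $\oplus$ is continuous and monotone.
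\item $\{u_L>0\}=(-\eps_-(L),\eps_+(L))$, and $\eps_\pm$ are additive under $\oplus$.
\end{enumerate}
\end{proposition}

\begin{definition}\label{def:definition}
A \emph{privacy definition} is a non-empty set $\cC$ of PLDs that is closed under post-processing, mixtures and limits. It \emph{admits a Gaussian} if $G_\mu\in\cC$ for some $\mu>0$. A \emph{PLD budget} $B$ stands for the definition $\{L:L\preceq B\}$.
\end{definition}

With positive parameters, approximate DP, GDP, R\'enyi DP at a finite order \cite{Mir17} and zCDP \cite{BS16} all admit a Gaussian. Pure DP does not.

\begin{definition}
Let $\cL$ be a set of PLDs containing $\Id$, and let $\Lfin$ be the set of its finite compositions. The natural filter for $\cL$ and $\cC$ \emph{accepts} the members of $\Lfin\cap\cC$. It is \emph{free} if the following holds for every $k$. Whenever an adaptive mechanism with $k$ rounds has, along every history, conditional PLDs $L_1,\dots,L_k\in\cL$ with $L_1\oplus\dots\oplus L_k\in\cC$, the PLD of its transcript lies in $\cC$.
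\end{definition}

The analyst's coin flips count as queries with PLD $\Id$. Freeness passes to smaller query families and to intersections of privacy definitions.

Our impossibility results use only analysts that make a single adaptive decision. Such an analyst first runs a composition $K$ with finite privacy loss and observes that loss $y$. It then runs $X_j$ with probability $\pi_j(y)$, and a default composition $X$ otherwise. Conditioning on $y$ shows that the PLD $A$ of the transcript satisfies
\begin{equation}\label{eq:switch}
u_A(z)=u_{K\oplus X}(z)+\sum_j\int\pi_j(y)\,(u_{X_j}-u_X)(z-y)\,K(dy).
\end{equation}
If the filter is free and accepts $K\oplus X$ and every $K\oplus X_j$, then $A\in\cC$. A special case of \eqref{eq:switch} is
\begin{equation}\label{eq:conv}
u_{K\oplus X}(z)=u_K(z)+\int u_X(z-y)\,K(dy).
\end{equation}

Finally, the R\'enyi curve is $c_\alpha(L)=2D_\alpha(P\|Q)/\alpha$ for $\alpha>0$ and $c_\alpha(L)=2D_{1-\alpha}(Q\|P)/(1-\alpha)$ for $\alpha<1$. The two formulas agree on $(0,1)$. The curve is additive under $\oplus$ and monotone under $\preceq$. We put $H_\alpha(L)=\int dP^\alpha dQ^{1-\alpha}$. The next two facts are known, and Appendix~\ref{app:prelim} recalls their proofs.

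\begin{proposition}\label{prop:mellin}
For real $\alpha\notin\{0,1\}$,
\[
M_\alpha(L):=\int_\R e^{(\alpha-1)z}u_L(z)\,dz=\frac{H_\alpha(L)-1}{\alpha(\alpha-1)},
\]
and $M_\alpha=c_\alpha/2$ for $\alpha\in\{0,1\}$. Thus $c_\alpha(L)$ is a strictly increasing function of $M_\alpha(L)$ for each real $\alpha$. If $\eps_\pm(L)<\infty$, the identity also holds for complex $\alpha$.
\end{proposition}

\begin{proposition}[\cite{FZ21,Lec21}]\label{prop:renyi}
For every $\rho:\R\to[0,\infty]$, the set $\{L:c_\alpha(L)\le\rho(\alpha)\text{ for all }\alpha\in\R\}$ is a privacy definition, and its natural filter is free for every query family.
\end{proposition}

\section{Standard Query Families}\label{sec:standard}

This section states our conditions on the queries and shows that accepted compositions can be approximated by ones with budget to spare.

\begin{definition}
The right tail of $L$ is \emph{regular} in either of two cases: $\eps_+(L)<\infty$, where we put $v_+(L)=0$; or $\log\bP_{Z\sim L}(Z>z)\sim-z^2/(2v)$ as $z\to\infty$ for some $0<v<\infty$, where we put $v_+(L)=v$. We call $L$ \emph{regular} if $L$ and $\bar L$ have regular right tails, and then put $v_-(L)=v_+(\bar L)$.
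\end{definition}

\begin{lemma}\label{lem:tails}
Let $L$ and $L'$ be regular.
\begin{enumerate}[(i)]
\item $c_\alpha(L)$ is finite for real $\alpha$ and tends to $v_\pm(L)$ as $\alpha\to\pm\infty$.
\item $L\oplus L'$ is regular, and $v_\pm(L\oplus L')=v_\pm(L)+v_\pm(L')$.
\item If $v_+(L)<v_+(L')$, then $u_L/u_{L'}\to0$ at $+\infty$. The same holds for $v_-$ at $-\infty$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:standard}. In view of (i), we write $c_{\pm\infty}=v_\pm$.

\begin{definition}\label{def:standard}
A query family $\cL$ is \emph{standard} if it has the following three properties.
\begin{enumerate}[(a)]
\item \emph{Regular tails.} Every $L\in\cL$ is regular.
\item \emph{Tuning.} For every $L\in\cL$ there is a continuous, $\preceq$-nondecreasing path $(L^{(t)})_{0\le t\le1}$ in $\cL$ from $\Id$ to $L$, along which $v_\pm$ are continuous. For each $t<1$ there is $\theta<1$ with $u_{L^{(t)}}\le\theta u_L$ and $v_\pm(L^{(t)})\le\theta v_\pm(L)$.
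\item \emph{Probes.} For every $n\ge1$ there is $K_n\in\Lfin$ such that $K_n\preceq G_{1/n}$, $\eps_\pm(K_n)\ge n$, and $\supp K_n$ meets every closed interval of length $1/n$ inside $(-\eps_-(K_n),\eps_+(K_n))$.
\end{enumerate}
\end{definition}

We do not require $\cL$ to be closed under mixtures or post-processing, or to contain a Gaussian. It may be a one-parameter family. Write
\[
\SG_{q,\nu}=\pld\big((1-q)N(0,1)+qN(\nu,1)\,\big\|\,N(0,1)\big)
\]
for a step of DP-SGD with sampling rate $q$ and noise multiplier $\sigma=1/\nu$. Appendix~\ref{app:standard} verifies the following examples.

\begin{proposition}\label{prop:examples}
The following families, and all unions of them, are standard: randomized response with all finite parameters; the Laplace mechanism with all noise scales; the Gaussian mechanism with all noise scales; and $\{\SG_{q,\nu}:\nu\ge0\}$ for any fixed $q\in(0,1)$. For the last, $v_+=\nu^2$ and $v_-=0$.
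\end{proposition}

For $X=L_1\oplus\dots\oplus L_k$ we put $X^{(t)}=L_1^{(t)}\oplus\dots\oplus L_k^{(t)}$. This path again has all the properties in (b). Only the bound on $u$ needs an argument. For a common $\theta<1$ we have $L_i^{(t)}\preceq\theta L_i+(1-\theta)\Id$. The composition of the right-hand sides is a mixture of PLDs below $X$ that gives weight at least $(1-\theta)^k$ to $\Id$. Hence $u_{X^{(t)}}\le(1-(1-\theta)^k)u_X$.

We say that $X\in\Lfin$ has \emph{slack} if $X\oplus G_\eta\in\cC$ for some $\eta>0$. In the language of \cite{RHL26}, it leaves a positive GDP residue.

\begin{lemma}\label{lem:slack}
Let $\cL$ be standard and let $\cC$ admit a Gaussian. If $X$ is accepted, then $X^{(t)}$ has slack for every $t<1$. Moreover, $c_\alpha(X^{(t)})\to c_\alpha(X)$ as $t\uparrow1$, for every $\alpha\in[-\infty,\infty]$.
\end{lemma}

\begin{proof}
Let $G_\mu\in\cC$, take $\theta\in(0,1)$ as in (b), and put $B=\theta X+(1-\theta)G_\mu\in\cC$. Then $u_B>u_{X^{(t)}}$ everywhere. Also $v_\pm(X^{(t)})<\max\{v_\pm(X),\mu^2\}$. By Lemma~\ref{lem:tails}, for some $\eta_0>0$ we have $u_{X^{(t)}\oplus G_{\eta_0}}\le u_B$ outside a compact interval. This remains true for $\eta<\eta_0$. On the interval, $u_{X^{(t)}\oplus G_\eta}\to u_{X^{(t)}}$ uniformly as $\eta\to0$. So $X^{(t)}\oplus G_\eta\preceq B$ for small $\eta$.

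The last claim follows from Proposition~\ref{prop:mellin} and monotone convergence for real $\alpha$, and from (b) for $\alpha=\pm\infty$.
\end{proof}

\section{Characterizing Free Natural Filters}\label{sec:rigidity}

\begin{theorem}\label{thm:main}
Let $\cL$ be a standard family and let $\cC$ be a privacy definition that admits a Gaussian. Put
\[
\rho(\alpha)=\sup\{c_\alpha(X):X\in\Lfin\cap\cC\},\qquad\alpha\in[-\infty,\infty].
\]
If the natural filter is free, then for all $L_1,\dots,L_k\in\cL$,
\[
L_1\oplus\dots\oplus L_k\in\cC\iff\sum_{i=1}^kc_\alpha(L_i)\le\rho(\alpha)\ \text{ for all }\alpha\in[-\infty,\infty].
\]
\end{theorem}

In the other direction, every R\'enyi filter with finite orders is a free natural filter, by Proposition~\ref{prop:renyi}. For families of pure DP queries, the constraints at $\pm\infty$ are vacuous.

The switching probabilities of our attack come from the following lemma, which we prove in \S\ref{sec:positivity}. We write $\hat g(\lambda)=\int e^{\lambda x}g(x)\,dx$.

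\begin{lemma}[Positivity]\label{lem:positivity}
Let $g_0,\dots,g_m$ be continuous functions on $\R$ that are nonnegative outside $[a,b]$, with $g_0(a)>0$ and $g_0(b)>0$. Suppose that $\max_j\hat g_j(\lambda)>0$ for every $\lambda\in\R$. Then there are $R\ge1$ and continuous functions $k_j\ge0$ on $[-R,R]$ such that
\[
\sum_{j=0}^m\int_{-R}^Rk_j(y)\,g_j(z-y)\,dy>0\qquad\text{for all }z\in[a-R,b+R].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The forward implication is the definition of $\rho$. For the converse, let $X\in\Lfin$ satisfy $X\ne\Id$ and $c_\alpha(X)\le\rho(\alpha)$ for all $\alpha$. Since $\cC$ is closed, it suffices to show that $Y=X^{(t_0)}$ is accepted for each $t_0<1$. By tuning and Proposition~\ref{prop:mellin},
\begin{equation}\label{eq:strict}
c_\alpha(Y)<\rho(\alpha)\quad\text{for all real }\alpha .
\end{equation}
By Lemma~\ref{lem:slack}, the suprema defining $\rho$ may be taken over compositions with slack.

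\medskip\noindent\textbf{Step 1: witnesses for the tails.}
Write $L\ll L'$ if, for every $\tau>0$, the set $\{u_L>\tau u_{L'}\}$ lies in a compact subset of $\{u_{L'}>0\}$.

If $\rho(+\infty)>0$, then $v_+(Y)<\rho(+\infty)$ by tuning, and we choose $W_+$ with slack and $v_+(W_+)>v_+(Y)$. If $\rho(+\infty)=0$, then $\eps_+$ is finite for $Y$ and for every accepted composition. In that case we let $W_+$ be a probe $K_n$, with $n$ so large that it has slack and $n>\eps_+(Y)$. Choose $W_-$ in the same way for the left tail, and put $W=\frac12W_++\frac12W_-$. Lemma~\ref{lem:tails} in the first case, and Proposition~\ref{prop:basic}(iv) in the second, give
\begin{equation}\label{eq:ll}
K\oplus Y\ll K\oplus W\qquad\text{for every accepted }K,\text{ including }K=\Id .
\end{equation}

\medskip\noindent\textbf{Step 2: witnesses for the finite orders.}
Let $g_0=u_W-u_Y$. Since $Y\ll W$, this function is nonnegative outside a compact interval and positive just beyond both ends of it. Hence $\hat g_0(\lambda)>0$ when $|\lambda|$ is large.

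For each of the remaining $\lambda$, \eqref{eq:strict} gives a composition $X'$ with slack and $M_{\lambda+1}(X')>M_{\lambda+1}(Y)$. These transforms are finite and continuous in $\lambda$, so finitely many such compositions $X_1,\dots,X_m$ suffice. For small $\tau\in(0,1]$, the functions
\[
g_j=(u_{X_j}-u_Y)+\tau g_0,\qquad 1\le j\le m,
\]
then satisfy $\max_{0\le j\le m}\hat g_j(\lambda)>0$ for all real $\lambda$.

Using $Y\ll W$ again, choose $a<0<b$ in $\{u_W>0\}$ such that
\begin{equation}\label{eq:outside}
u_Y\le\tfrac\tau4u_W\quad\text{outside }(a,b).
\end{equation}
Outside $(a,b)$, every $g_j$ with $0\le j\le m$ is at least $\frac\tau2u_W$. So Lemma~\ref{lem:positivity} applies and supplies $R$ and $k_0,\dots,k_m$.

\medskip\noindent\textbf{Step 3: the switching rule.}
Let $K=K_n$ be a probe with $n\ge R$. We take $n$ so large that $K\oplus X'$ is accepted for each witness $X'\in\{W_+,W_-,X_1,\dots,X_m\}$, and impose one more lower bound on $n$ below. Call a function a \emph{gain} if it has the form
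\[
z\mapsto\sum_{X'}\int\pi_{X'}(y)\,(u_{X'}-u_Y)(z-y)\,K(dy),
\]
where the sum is over the witnesses and each $\pi_{X'}$ is bounded, measurable and nonnegative. Gains form a convex cone. We claim that some gain $F$ satisfies
\begin{equation}\label{eq:gain}
F\ge\tfrac12u_{K\oplus W}.
\end{equation}

Let $J=[-\eps_-(K),\eps_+(K)]\cap\R$, and suppose that $[y_0-R,y_0+R]\subseteq J$. Split this interval into cells of length between $2/n$ and $4/n$. Each cell has positive $K$-mass. On each cell, replace Lebesgue measure by the multiple of $K$ that has the same total mass, and call the resulting measure $\xi$. Then
\[
F_{y_0}(z)=\sum_{j=0}^m\int k_j(y-y_0)\,g_j(z-y)\,\xi(dy)
\]
is a gain. By Lemma~\ref{lem:positivity} and uniform continuity, it is positive on $[y_0+a-R,\,y_0+b+R]$ once $n$ exceeds a threshold that depends only on the $g_j$ and $k_j$. Outside that interval every integrand is nonnegative, so $F_{y_0}\ge0$ everywhere. Any bounded subset of $J+[a,b]$ is covered by finitely many of these intervals.

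By \eqref{eq:conv}, the function $F_*=u_{K\oplus W}-u_{K\oplus Y}$ is also a gain. It violates \eqref{eq:gain} only on the set $D=\{u_{K\oplus Y}>\frac12u_{K\oplus W}\}$, which is bounded by \eqref{eq:ll}. If $z\notin J+[a,b]$, then $u_K(z)=0$, and \eqref{eq:conv} and \eqref{eq:outside} show that $z\notin D$. So $D$ is a bounded subset of $J+[a,b]$. Adding large multiples of finitely many $F_{y_0}$ to $F_*$ proves the claim.

\medskip\noindent\textbf{Step 4: moving along the tuning path.}
Choose $\gamma>0$ so that the weights of $F$ satisfy $2\gamma\sum_{X'}\pi_{X'}\le1$. Let $(Y^{(t)})$ be a tuning path of $Y$, and suppose that $K\oplus Y^{(t)}$ is accepted. Consider the analyst who runs $K$, observes the loss $y$, runs $X'$ with probability $2\gamma\pi_{X'}(y)$, and otherwise runs $Y^{(t)}$. Every branch is accepted, so the PLD $A$ of the transcript lies in $\cC$. Since $u_{Y^{(t)}}\le u_Y$, \eqref{eq:switch} and \eqref{eq:gain} give
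\begin{equation}\label{eq:step}
u_A\ge u_{K\oplus Y^{(t)}}+\gamma\,u_{K\oplus W}.
\end{equation}

There is $\Delta>0$ such that
\begin{equation}\label{eq:increment}
u_{K\oplus Y^{(t')}}-u_{K\oplus Y^{(t)}}\le\gamma\,u_{K\oplus W}\qquad\text{whenever }0\le t'-t\le\Delta .
\end{equation}
Indeed, the left side is at most $u_{K\oplus Y}$. By \eqref{eq:ll}, this settles all $z$ outside a compact set on which $u_{K\oplus W}$ is positive. On that set we use the uniform continuity of $(t,z)\mapsto u_{K\oplus Y^{(t)}}(z)$.

By \eqref{eq:step} and \eqref{eq:increment}, $K\oplus Y^{(t')}\preceq A$, so $K\oplus Y^{(t')}$ is accepted. We start from $K\oplus Y^{(0)}=K$, which is accepted, and reach $K\oplus Y$ in finitely many steps. Finally $Y\preceq K\oplus Y$, so $Y$ is accepted.
\end{proof}

\section{PLD Budgets}\label{sec:pld}

For PLD budgets, most R\'enyi filters are excluded as well. Put
\[
V_\pm(B)=\sup\{v_\pm(L):L\preceq B,\ L\text{ regular}\}.
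\]
These numbers depend only on the budget. We say that $\cL$ has \emph{arbitrarily weak non-Gaussian queries} if, for every $\eta>0$, some $L\in\cL$ with $L\preceq G_\eta$ is not of the form $G_\nu$ with $\nu\ge0$.

\begin{theorem}\label{thm:pld}
Let $\cL$ be a standard family with arbitrarily weak non-Gaussian queries, and let $B\succeq G_\mu$ for some $\mu>0$. If the natural filter with budget $B$ is free, then it accepts $L_1,\dots,L_k$ exactly when
\[
\sum_iv_+(L_i)\le V_+(B)\qquad\text{and}\qquad\sum_iv_-(L_i)\le V_-(B).
\]
\end{theorem}

\begin{proof}
Accepted sequences clearly satisfy both bounds. Suppose that some $X\in\Lfin$ satisfies both and is rejected. Then $Y=X^{(t_0)}$ is rejected for some $t_0<1$. Since $V_\pm(B)>0$, we have $v_\pm(Y)<V_\pm(B)$. Fix $\eta\in(0,\mu/2]$ with $v_\pm(Y)+2\eta^2<V_\pm(B)$.

Write $c(L)$ for the whole R\'enyi curve of $L$. Call $L\in\Lfin$ \emph{small} if $c(L)\le c(L_0)$ pointwise for some $L_0\in\Lfin$ with $L_0\preceq G_\eta$. We will show that every $L\in\Lfin$ with $L\preceq G_{\eta/2}$ is Gaussian, which contradicts the hypothesis.

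\medskip\noindent\textbf{Step 1: small compositions have comparable curves.}
Let $L$ be small and let $n\ge1/\eta$. The composition $K_n\oplus L_0\preceq G_\mu$ is accepted, so $K_n\oplus L$ is accepted by Theorem~\ref{thm:main}. On the other hand, $K_n\oplus L\oplus Y$ is rejected.

By Lemma~\ref{lem:tails} and the choice of $\eta$, we have $u_{G_\eta\oplus L\oplus Y}\le u_B$ outside a compact interval $I$. So for all $n\ge1/\eta$ and all $t$, the composition $K_n\oplus L\oplus Y^{(t)}$ can exceed the budget only on $I$. Apply the intermediate value theorem to the maximum of its excess over $I$. This gives $t_n\in[0,1]$ and $z_n\in I$ with
\[
K_n\oplus L\oplus Y^{(t_n)}\preceq B,\qquad u_{K_n\oplus L\oplus Y^{(t_n)}}(z_n)=u_B(z_n).
\]
Pass to a subsequence along which $t_n$ converges to some $t(L)$.

Let $X'$ have slack, so that $K_n\oplus X'$ is accepted for large $n$. Consider the analyst who runs $K_n$, has default $L\oplus Y^{(t_n)}$, and switches to $X'$ exactly when the observed loss $y$ satisfies
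\[
u_{X'}(z_n-y)>u_{L\oplus Y^{(t_n)}}(z_n-y).
\]
By \eqref{eq:switch}, this analyst exceeds the budget at $z_n$ unless the switch has probability zero. Hence $u_{X'}\le u_{L\oplus Y^{(t_n)}}$ on $z_n-\supp K_n$. The points $z_n$ are bounded, so every real number is a limit of points of these sets. It follows that $X'\preceq L\oplus Y^{(t(L))}$.

By Lemma~\ref{lem:slack}, $L\oplus Y^{(t(L))}$ therefore dominates every accepted composition. It is itself accepted, being a limit of accepted compositions. So it is one and the same PLD $X^*$ for all small $L$, and
\[
c(L)=c(X^*)-c(Y^{(t(L))}).
\]
The tuning path is monotone, so the curves of any two small compositions are pointwise comparable.

\medskip\noindent\textbf{Step 2: the curves are proportional.}
Let $L\in\Lfin$ with $L\preceq G_{\eta/2}$, and let $n\ge2/\eta$. Let $N_n$ be the largest integer with $N_nc(K_n)\le c(L)$ pointwise. The composition of $N_n+1$ copies of $K_n$ is small, because its curve is at most $c(L\oplus K_n)$. By Step 1 and the maximality of $N_n$, we get $c(L)\le(N_n+1)c(K_n)$. As $c(K_n)\le1/n^2$, it follows that $c(L)=\lim_nN_nc(K_n)$.

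Applying this to two such compositions gives $c_\alpha(L)c_\beta(L')=c_\beta(L)c_\alpha(L')$ for all $\alpha,\beta$. In particular, if $L\ne\Id$, then $c(K_n)=\gamma_nc(L)$ with $0<\gamma_n\to0$.

\medskip\noindent\textbf{Step 3: the curves are constant.}
The function $H(\alpha)=H_\alpha(L)=\E_{Z\sim L}e^{(\alpha-1)Z}$ is entire. It has order at most two, since $|H(\alpha)|\le H(\Re\alpha)$ and $c(L)$ is bounded. The function $H_n(\alpha)=H_\alpha(K_n)$ is entire too. By Step 2, $H_n'/H_n=\gamma_nH'/H$ on $\R$, and hence as meromorphic functions.

A zero of $H$ of multiplicity $d$ would give $H_n'/H_n$ the residue $\gamma_nd$, which is not an integer for large $n$. So $H$ has no zeros. By Hadamard's factorization theorem, $\log H$ is a polynomial of degree at most two. It vanishes at $0$ and $1$, so $c(L)$ is a constant $\nu^2$. Thus $L$ has the moment generating function of $G_\nu$, and $L=G_\nu$.
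\end{proof}

\section{Notable Implications}\label{sec:implications}

\subsection{Budgets That Always Fail}

If $L\ne\Id$, the $k$-fold composition of $L$ tends to $\infty$. So only the vacuous budget $B=\infty$ accepts every sequence from a standard family. This observation turns the particular counterexamples of \cite{RHL26,TKRH26} into statements about all parameter values.

\begin{corollary}\label{cor:approx}
Let $\cL$ contain a standard family with arbitrarily weak non-Gaussian queries. For every $\eps\ge0$ and $0<\delta<1$, the natural filter with budget $R_{\eps,\delta}$ is not free.
\end{corollary}

\begin{proof}
The budget admits a Gaussian. For every $\nu$, the mixture $\delta G_\nu+(1-\delta)\Id$ is regular, has $v_\pm=\nu^2$, and lies below $R_{0,\delta}\preceq R_{\eps,\delta}$. So $V_\pm=\infty$. By Theorem~\ref{thm:pld}, a free filter would accept every sequence from the standard subfamily.
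\end{proof}

This covers randomized response, the Laplace mechanism, and DP-SGD with a fixed sampling rate $q<1$ and adaptive noise.

\begin{corollary}\label{cor:pure}
Let $\cL$ contain all randomized response queries or all Laplace queries. The natural filter is not free for any PLD budget $B\ne\infty$ that admits a Gaussian. In particular, it fails for $G_\mu$ whenever $0<\mu<\infty$.
\end{corollary}

\begin{proof}
These queries have $v_\pm=0$. By Theorem~\ref{thm:pld}, a free filter would accept every sequence of them.
\end{proof}

The GDP residue filter of \cite{RHL26} accepts, on average and asymptotically, as many pure DP queries as non-adaptive accounting. Corollary~\ref{cor:pure} shows that for no $\mu$ can a valid filter match non-adaptive accounting exactly.

\subsection{The Free Natural Filters for DP-SGD}

\begin{corollary}\label{cor:sgd}
Fix a non-empty set of sampling rates in $(0,1)$, and allow the queries $\SG_{q,\nu}$ with $q$ in this set and $\nu\ge0$. The free natural filters whose PLD budget admits a Gaussian are exactly the rules
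\[
\sum_i\nu_i^2\le V,\qquad V\in(0,\infty].
\]
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:pld} and Proposition~\ref{prop:examples}. Conversely, take the budget $G_{\sqrt V}$. A sequence with $\sum_i\nu_i^2\le V$ is accepted because $\SG_{q,\nu}\preceq G_\nu$. Any other sequence is rejected because its $v_+$ exceeds $V$. So the natural filter is the GDP filter, which is valid \cite{ST22,KTH23}.
\end{proof}

Thus a free filter of this kind that allows $T$ steps with noise multiplier $\sigma$ must also allow a single step with noise multiplier $\sigma/\sqrt T$, at any permitted sampling rate.

\subsection{Most Permissive Filters}

Call a filter \emph{valid} for $\cC$ if the PLD of every interaction with it lies in $\cC$.

\begin{corollary}
Let $\cL$ be standard and let $\cC$ admit a Gaussian. If some valid filter accepts every sequence that any valid filter accepts, then it is a R\'enyi filter. In the settings of Corollaries~\ref{cor:approx} and~\ref{cor:pure}, no such filter exists.
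\end{corollary}

\begin{proof}
A valid filter accepts only sequences that compose into $\cC$, since an analyst can play them non-adaptively. Each such sequence is accepted by some valid filter, namely the one that allows only its prefixes. So a most permissive valid filter would be the natural filter, which would then be free.
\end{proof}

\section{Symmetric Queries and Complex Orders}\label{sec:symmetric}

We now drop the hypothesis that $\cC$ admits a Gaussian. We consider symmetric queries, which is the usual situation: when the neighbouring relation is symmetric, the tightest tradeoff curve that a mechanism satisfies over all neighbours is symmetric \cite{DRS22}.

\subsection{The Cosine Filter}

For a PLD with $\eps_\pm(L)<\infty$, put
\[
\Phi_\omega(L)=\E_{Z\sim L}\big[e^{-Z/2}\cos(\omega Z)\big]=\Re\,H_{1/2+\mathrm{i}\omega}(L).
\]
For example, $\Phi_\omega(R_x)=\cos(\omega x)/\cosh(x/2)$.

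\begin{theorem}\label{thm:cosine}
Let $0<\eps<\infty$, $0<\omega\le\pi/(2\eps)$ and $0<r\le1$. Then $\cC=\{L\preceq R_\eps:\Phi_\omega(L)\ge r\}$ is a privacy definition. Its natural filter for symmetric queries is free, and it accepts exactly when
\[
\sum_i\eps_+(L_i)\le\eps\qquad\text{and}\qquad\prod_i\Phi_\omega(L_i)\ge r .
\]
For suitable parameters this filter differs from every intersection of a R\'enyi filter and a pure DP filter, even on randomized response queries.
\end{theorem}

\begin{proof}
Taking real parts in Proposition~\ref{prop:mellin} gives, for $L\preceq R_\eps$,
\begin{equation}\label{eq:cos}
\frac{1-\Phi_\omega(L)}{\omega^2+1/4}=\int_{-\eps}^{\eps}\cos(\omega z)\,e^{-z/2}u_L(z)\,dz .
\end{equation}
The cosine is nonnegative on this range, so $\cC$ is a privacy definition.

If $L$ is symmetric, the measure $e^{-z/2}L(dz)$ is even. Hence
\[
\E_{Z\sim L}\big[e^{-Z/2}\cos(\omega(s+Z))\big]=\cos(\omega s)\,\Phi_\omega(L)\qquad\text{for all }s .
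\]
So $\Phi_\omega$ is multiplicative on symmetric PLDs, which gives the stated acceptance rule. The identity also shows that, if $S_t$ is the total privacy loss after $t$ rounds of an interaction, then
\[
N_t=\frac{e^{-S_t/2}\cos(\omega S_t)}{\prod_{i\le t}\Phi_\omega(L_i)}
\]
is a bounded martingale under the first dataset. The PLD $A$ of the transcript satisfies $A\preceq R_\eps$, so the numerator is nonnegative. The denominator is at least $r$. Therefore $1=\E N_k\le\Phi_\omega(A)/r$, and $A\in\cC$.

For the last claim, let $X=R_1\oplus R_1$ and $Y=R_x$, where $x>0$ solves $\cosh(x/2)=\cosh^2(1/2)$. Then $x<2$, and
\[
\cosh(x/2)\big(H_{1/2+\beta}(X)-H_{1/2+\beta}(Y)\big)=f(\beta):=\cosh^2\beta-\cosh(\beta x)=\sum_{j\ge1}\frac{4^j/2-x^{2j}}{(2j)!}\beta^{2j}.
\]
The $j$th coefficient has the sign of $\frac12-(x/2)^{2j}$, which increases with $j$ and is eventually positive. Since $f(1/2)=0$, the first coefficient is negative and there is exactly one sign change. Hence $f<0$ on $(0,\frac12)$ and $f>0$ on $(\frac12,\infty)$. By Proposition~\ref{prop:mellin} and continuity, $c_\alpha(Y)\le c_\alpha(X)$ for all $\alpha$. Also $\eps_\pm(Y)<\eps_\pm(X)$. So every R\'enyi filter or pure DP filter that accepts $X$ accepts $Y$.

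On the other hand, the first coefficient is negative, so $f(\mathrm{i}\omega)>0$ for small $\omega>0$. This means that $\Phi_\omega(Y)<\Phi_\omega(X)$. The cosine filter with $\eps=2$ and $r=\Phi_\omega(X)$ accepts $X$ and rejects $Y$.
\end{proof}

Randomized response is a standard family, so Theorem~\ref{thm:main} is false without its Gaussian hypothesis.

\subsection{The Classification for Symmetric Queries}

The next theorem has no hypothesis on tails, and its query family includes every $R_{\eps,\delta}$.

\begin{theorem}\label{thm:symmetric}
Let $\cC$ be any privacy definition whose natural filter is free for $\Lsym$. Then there are $\eps\in[0,\infty]$, $\rho(\alpha)\in[0,\infty]$ and $r(\omega)\in[0,1]$ such that the filter accepts exactly when
\[
\sum_i\eps_+(L_i)\le\eps,\qquad\sum_ic_\alpha(L_i)\le\rho(\alpha)\ \ \big(\tfrac12\le\alpha<\infty\big),\qquad\prod_i\Phi_\omega(L_i)\ge r(\omega)\ \ \big(0<\omega\le\tfrac{\pi}{2\eps}\big).
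\]
The last group of conditions is omitted if $\eps\in\{0,\infty\}$. Conversely, every such rule is the free natural filter of some privacy definition.
\end{theorem}

\begin{proof}
The converse follows by intersecting pure DP with the definitions in Proposition~\ref{prop:renyi} and Theorem~\ref{thm:cosine}.

For necessity, let $\cS=\cC\cap\Lsym$, which is compact and convex, and let $\eps=\sup_{L\in\cS}\eps_+(L)$. We may assume that $\eps>0$. Put $I=(-\eps,\eps)$. For symmetric $L$, the function $s_L(z)=e^{-z/2}u_L(z)$ is even. Write $T_y\varphi=\varphi(\cdot-y)+\varphi(\cdot+y)$. Direct calculation and \eqref{eq:conv} give
\begin{equation}\label{eq:sym}
s_{R_x}(z)=\frac{\sinh\big((x-|z|)_+/2\big)}{\cosh(x/2)},\qquad s_{R_y\oplus L}=s_{R_y}+\frac{T_ys_L}{2\cosh(y/2)} .
\end{equation}

Call a PLD \emph{simple} if it is a finite mixture of PLDs $R_x$ with $0\le x<\eps$. Every symmetric PLD is a mixture of the $R_x$, with $x$ distributed as $|Z|$. Rounding $x$ down shows that every symmetric $L\preceq R_\eps$ is a limit of simple PLDs below it.

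\medskip\noindent\textbf{Step 1: certificates.}
Let $\cW$ be the set of even nonnegative Radon measures $w$ on $I$ such that $\langle w,s_L\rangle\le1$ for all $L\in\cS$. Every compact subset of $I$ lies in $\{s_L>0\}$ for some $L\in\cS$, so $\cW$ is compact in the vague topology. For simple $L$, the function $s_L$ has compact support in $I$, and we put $N(L)=\max_{w\in\cW}\langle w,s_L\rangle$.

A simple $L$ lies in $\cS$ if and only if $N(L)\le1$. To prove the nontrivial direction, let $L\notin\cS$. Consider the continuous functions on $[0,\eps_+(L)]$ that lie below $s_{L'}$ for some $L'\in\cS$. They form a closed convex set that does not contain $s_L$. The Hahn--Banach theorem gives a strictly separating measure, which is nonnegative because the set is closed downwards. Symmetrizing and rescaling it gives $w\in\cW$ with $\langle w,s_L\rangle>1$.

\medskip\noindent\textbf{Step 2: a smooth point of a residue.}
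Fix a simple $L\notin\cS$, and numbers $x_0\ge\eps_+(L)$ and $d>0$ with $x_0+d<\eps$. Let $F\subset[0,x_0]$ and $E\subset[0,d]$ be finite sets that contain $0$, such that $L$ lies in the simplex $\Sigma$ of mixtures of $\{R_x:x\in F\}$. Let $K=\sum_{y\in E}p_yR_y$, where all $p_y>0$ and $p_0$ is so close to $1$ that $N(K)<1$. The queries in $\Sigma$ that remain affordable after $K$ form the set
\[
\cQ=\{L'\in\Sigma:K\oplus L'\in\cS\}=\{L'\in\Sigma:N(K\oplus L')\le1\}.
\]
It is compact and convex, contains a neighbourhood of $\Id$ in $\Sigma$, and does not contain $L$.

A full-dimensional closed convex set is the intersection of its tangent half-spaces, meaning the supporting half-spaces at points where the supporting hyperplane is unique \cite[Theorem 18.8]{Roc70}. We apply this in the affine hull of $\Sigma$. It gives a point $L^*\in\cQ$ with a unique supporting half-space $\{\ell\le\ell(L^*)\}$, and $\ell(L)>\ell(L^*)$. We normalize the affine function $\ell$ by $\ell(\Id)=0$. The facets of $\Sigma$ do not exclude $L$, so $L^*$ lies in the relative interior of $\Sigma$. Hence $N(K\oplus L^*)=1$. Let $w\in\cW$ attain this value.

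Fix $y\in E$ and $L'\in\cQ$. An analyst can run $K$ with its mixture index revealed, and then run $L'$ if the index is $y$ and $L^*$ otherwise. Both branches are accepted, and the PLD of the transcript is symmetric. So it lies in $\cS$, and its value under $w$ is at most $1$. By \eqref{eq:sym}, this says that
\[
\ell_y(L'):=\langle w,T_ys_{L'}\rangle
\]
is maximized over $\cQ$ at $L^*$. By uniqueness of the supporting half-space, each $\ell_y$ is a nonnegative multiple of $\ell$. Consequently $\langle w,s_{K\oplus L}\rangle\ge\langle w,s_{K\oplus L^*}\rangle=1$, and
\begin{equation}\label{eq:rank}
\langle w,T_ys_{R_x}\rangle\,\langle w,s_L\rangle=\langle w,T_ys_L\rangle\,\langle w,s_{R_x}\rangle\qquad(x\in F,\ y\in E).
\end{equation}

Letting $p_0\to1$ and using the compactness of $\cW$, we obtain $w\in\cW$ that satisfies \eqref{eq:rank} and $\langle w,s_L\rangle\ge1$. These conditions are closed. By the finite intersection property, a single such $w$ satisfies \eqref{eq:rank} for all $x\in[0,x_0]$ and $y\in[0,d]$.

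\medskip\noindent\textbf{Step 3: solving the functional equation.}
Every even smooth function $\varphi$ with compact support in $(-x_0,x_0)$ is a superposition of the $s_{R_x}$, because
\[
\varphi(z)=\int_0^{x_0}2\sinh\big((x-|z|)_+/2\big)\,\big(\varphi''(x)-\tfrac14\varphi(x)\big)\,dx .
\]
So \eqref{eq:rank} gives $\langle w,T_y\varphi\rangle=\gamma(y)\langle w,\varphi\rangle$, where $\gamma(y)$ does not depend on $\varphi$. Since $(T_y\varphi-2\varphi)/y^2\to\varphi''$ uniformly as $y\to0$, any two such functions satisfy
\[
\langle w,\varphi''\rangle\langle w,\psi\rangle=\langle w,\psi''\rangle\langle w,\varphi\rangle .
\]
This condition is closed too. Letting $x_0\uparrow\eps$, we find $w\in\cW$ with $\langle w,s_L\rangle\ge1$ that satisfies it for all even test functions on $I$.

As $w$ is even and nonzero, $w''=\kappa w$ in the sense of distributions, for some real $\kappa$. Thus $w$ has density $C\cosh(\beta z)$ with $\beta\ge0$, or $C\cos(\omega z)$ with $\omega>0$. Nonnegativity on $I$ forces $C>0$ and, in the second case, $\omega\eps\le\pi/2$. Let $\cW_0$ be the set of members of $\cW$ of these two forms. We have shown that every rejected simple PLD has value at least $1$ under some member of $\cW_0$.

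\medskip\noindent\textbf{Step 4: conclusion.}
Let $L\preceq R_\eps$ be symmetric, with $\langle w,s_L\rangle\le1$ for all $w\in\cW_0$. If $L'\preceq L$ is simple and $\theta<1$, then $\theta L'+(1-\theta)\Id$ has value at most $\theta$ under all of $\cW_0$, so it lies in $\cS$. Taking limits gives $L\in\cS$. Hence $\cS$ is cut out of $\Lsym$ by the cap $L\preceq R_\eps$ and the constraints from $\cW_0$. By Proposition~\ref{prop:mellin} and \eqref{eq:cos}, these constraints are upper bounds on $c_{1/2+\beta}$ and lower bounds on $\Phi_\omega$.
\end{proof}

\section{Proof of the Positivity Lemma}\label{sec:positivity}

Convolving $g$ with the weight $e^{-\lambda y}$ gives $e^{-\lambda z}\hat g(\lambda)$, which is positive whenever $\hat g(\lambda)$ is. But this weight does not have compact support. We therefore let $\lambda$ drift slowly from $-\Lambda$ to $\Lambda$, and change the function $g_j$ along the way. For large $\Lambda$, the weight can then be cut off at both ends without harm.

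\begin{proof}[Proof of Lemma~\ref{lem:positivity}]
Choose $d>0$ such that $g_0>0$ on $[a-d,a]$ and on $[b,b+d]$. For large $\Lambda$,
\begin{equation}\label{eq:edge}
\int_b^{b+d}e^{\Lambda x}g_0(x)\,dx>\int_a^be^{\Lambda x}|g_0(x)|\,dx,\qquad
\int_{a-d}^{a}e^{-\Lambda x}g_0(x)\,dx>\int_a^be^{-\Lambda x}|g_0(x)|\,dx .
\end{equation}
Fix such a $\Lambda$.

Multiply all the $g_j$ by a continuous cutoff with values in $[0,1]$ that equals $1$ on a large interval containing $[a-d,b+d]$. This only decreases them, so it suffices to prove the conclusion for the new functions. By monotone convergence and compactness, the condition $\max_j\hat g_j>0$ survives on $[-\Lambda,\Lambda]$ if the interval is large enough. We may therefore assume that all $g_j$ vanish outside some $[-D,D]$. By \eqref{eq:edge}, $\hat g_0(\pm\Lambda)>0$.

The sets $\{\hat g_0>0\}$ and $\{\hat g_j>0\}\cap(-\Lambda,\Lambda)$, for $j\ge1$, form an open cover of $[-\Lambda,\Lambda]$. Let $(\chi_j)$ be a continuous partition of unity subordinate to it. Then $\sum_j\chi_j\hat g_j$ has a positive minimum on $[-\Lambda,\Lambda]$, and $\chi_0(\pm\Lambda)=1$. For $N\ge1$, define
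\[
\lambda(y)=\Lambda\max\{-1,\min\{1,y/N\}\},\qquad
\Omega(y)=\exp\Big(-\int_0^y\lambda(s)\,ds\Big),\qquad
k_j(y)=\chi_j(\lambda(y))\,\Omega(y).
\]
Then
\[
\frac1{\Omega(z)}\sum_j\int_\R k_j(y)g_j(z-y)\,dy=\sum_j\int_{-D}^D\chi_j(\lambda(z-x))\exp\Big(\int_{z-x}^z\lambda(s)\,ds\Big)g_j(x)\,dx .
\]
The function $\lambda$ is $(\Lambda/N)$-Lipschitz. So, as $N\to\infty$, the right side differs from $\sum_j\chi_j(\lambda(z))\hat g_j(\lambda(z))$ by an amount that tends to zero uniformly in $z$. Fix $N$ so that the right side is positive for all $z$.

Now restrict $y$ to $[-R,R]$, where $R=N+2D$. For $|z|\le N+D$, this changes nothing. For $N+D<z\le b+R$, only $y>N$ contributes. There $k_0(y)=Ce^{-\Lambda y}$ with $C>0$, and the other $k_j$ vanish. The restricted sum is therefore
\[
Ce^{-\Lambda z}\int_{z-R}^{D}e^{\Lambda x}g_0(x)\,dx .
\]
Since $z-R\le b$, this is positive by the first inequality in \eqref{eq:edge}. The range $a-R\le z<-N-D$ follows in the same way from the second.
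\end{proof}

\section{Conclusion and Future Directions}

For standard query families and privacy definitions that admit a Gaussian, a filter that matches non-adaptive accounting exactly must be a R\'enyi filter, possibly with limiting orders. Restricting the library of mechanisms or redesigning the privacy definition produces no other example. Any other valid filter for such a definition, including a residue filter, must refuse some sequence that would be safe if it were fixed in advance. Under a pure DP cap, symmetric queries also have the cosine filters, and for the family of all symmetric queries these complete the list.

Three questions remain. Our impossibility results are qualitative, and it would be useful to bound the size of the violation, and the number of rounds needed, for realistic DP-SGD parameters. Under a pure DP cap, we have not classified the free filters of smaller families such as Laplace queries alone. Finally, we do not know whether complex orders improve on R\'enyi filters when the cap holds only with high probability.

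\appendix

\section{Proofs from Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:mellin}]
Let $p$ and $q$ be densities of $P$ and $Q$. Then $u_L(z)=\int(p-e^zq)_+$ for $z\ge0$, and $u_L(z)=\int(e^zq-p)_+$ for $z\le0$. For positive numbers $p$ and $q$,
\[
\int_0^\infty e^{(\alpha-1)z}(p-e^zq)_+\,dz+\int_{-\infty}^0e^{(\alpha-1)z}(e^zq-p)_+\,dz=\frac{p^\alpha q^{1-\alpha}-\alpha p-(1-\alpha)q}{\alpha(\alpha-1)} .
\]
The identity extends by limits to $p=0$ or $q=0$. At $\alpha=1$ the right side becomes $p\log(p/q)-p+q$, and $\alpha=0$ is symmetric. Integrate over the outputs, using Tonelli's theorem for real $\alpha$ and Fubini's theorem in the bounded complex case.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:renyi}]
The functional $M_\alpha$ is affine, monotone and, by Fatou's lemma, lower semicontinuous. So the set is a privacy definition. For freeness it suffices to treat one order with $\rho(\alpha)<\infty$. Exchanging the datasets if necessary, we may assume that $\alpha\ge\frac12$. The case $\alpha=1$ is the chain rule for relative entropy.

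Otherwise, let $S_t$ be the total loss after $t$ rounds, let $A$ be the PLD of the transcript, and put $h=e^{\alpha(\alpha-1)\rho(\alpha)/2}$. The process $e^{(\alpha-1)S_t}/\prod_{i\le t}H_\alpha(L_i)$ is a nonnegative martingale with mean one under the first dataset. If $\alpha>1$, the denominator is at most $h$, so $H_\alpha(A)\le h$. If $\alpha<1$, the denominator is at least $h$, so $H_\alpha(A)\ge h$. In both cases $c_\alpha(A)\le\rho(\alpha)$.
\end{proof}

\section{Proofs for Section~\ref{sec:standard}}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
It suffices to treat right tails. Let $Z\sim L$ and $Z'\sim L'$ be independent, and put $v=v_+(L)$ and $v'=v_+(L')$.

(i) Regularity makes $P$ and $Q$ mutually absolutely continuous. If $v=0$, then $0\le\log\E e^{\lambda Z}=O(\lambda)$ as $\lambda\to\infty$. Suppose that $v>0$. For each $\tilde v>v$ we have $\bP(Z>z)\le Ce^{-z^2/(2\tilde v)}$ for $z\ge0$, and integration gives $\E e^{\lambda Z}\le1+C'\lambda e^{\tilde v\lambda^2/2}$ for $\lambda>0$. Conversely,
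\[
\E e^{\lambda Z}\ge e^{\lambda^2v}\,\bP(Z>\lambda v)=e^{(v+o(1))\lambda^2/2}.
\]

(ii) The claim is clear if $v=v'=0$. Otherwise, (i) and the Chernoff bound give
\[
\log\bP(Z+Z'>z)\le-(1+o(1))\frac{z^2}{2(v+v')}.
\]
If both $v$ and $v'$ are positive, the matching lower bound comes from the event that $Z>vz/(v+v')$ and $Z'>v'z/(v+v')$. If, say, $v'=0$, it comes from the event that $Z>z$ and $Z'\ge0$.

(iii) For $z\ge0$ we have $(1-e^{-1})\bP(Z>z+1)\le u_L(z)\le\bP(Z>z)$. So $u_L$ eventually vanishes if $v=0$, and $\log u_L(z)\sim-z^2/(2v)$ if $v>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
All three properties are preserved by unions. In each family we include $\Id$ as the member with parameter zero, and we tune a query by multiplying its parameter $\eps$, $\mu$ or $\nu$ by $t$. These paths are continuous and monotone.

\emph{Randomized response and Laplace.} With pure DP parameter $\eps$, the loss is bounded, so $v_\pm=0$. For $|z|\le\eps$, the hockey-stick curves at $e^z$ are $(e^\eps-e^z)/(1+e^\eps)$ and $1-e^{(z-\eps)/2}$ respectively. Both increase strictly with $\eps$. So for $t<1$ the ratio $u_{L^{(t)}}/u_L$ is continuous and less than $1$ on $[-t\eps,t\eps]$, and $u_{L^{(t)}}$ vanishes elsewhere. This proves (b).

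For (c), compose $N=\lceil n/\eps\rceil$ copies. The support contains every point of the progression from $-N\eps$ to $N\eps$ with step $2\eps$. Each copy lies below $R_\eps$. In turn $R_\eps\preceq G_\mu$, where $\mu=O(\eps)$ is twice the standard normal quantile of $1/(1+e^{-\eps})$ \cite{RHL26}. So the composition lies below $G_{O(\sqrt{n\eps})}$, and it is a probe for small $\eps$.

\emph{Gaussian.} Here $v_\pm(G_\mu)=\mu^2$. For $t<1$, the ratio $u_{G_{t\mu}}/u_{G_\mu}$ is continuous, is less than $1$, and tends to $0$ at both ends. This proves (b). For (c), take $K_n=G_{1/n}$.

\emph{Subsampled Gaussian.} The loss at output $x$ is $\log(1-q+qe^{\nu x-\nu^2/2})$. For $\nu>0$ its support is $[\log(1-q),\infty)$, and we read off $v_+=\nu^2$ and $v_-=0$. For $e^z>1-q$,
\[
u_{\SG_{q,\nu}}(z)=q\,u_{G_\nu}\big(\log(1+(e^z-1)/q)\big),
\]
and the left side vanishes for all other $z$. So (b) follows from the Gaussian case. For (c), choose $N$ with $N\log\frac1{1-q}\ge n$, and compose $N$ copies with $\nu=1/(n\sqrt N)$. The result lies below $G_{1/n}$ because $\SG_{q,\nu}\preceq G_\nu$, and its support is the half-line $[N\log(1-q),\infty)$.
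\end{proof}

\end{document}
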